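\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Learning on Time-Evolving Data Has an\\ All-or-Nothing Memory Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continual Federated Learning (CFL) trains a model on data sets that change between rounds, keeping only a summary of the past. A Hessian-sized summary removes the cost of ill-conditioning. Practical summaries, such as core sets and diagonal or low-rank curvature estimates, are far smaller, and one would hope that they recover part of this gain.

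We prove that in the worst case they recover essentially none of it. Consider realizable least squares in dimension $d$ with condition number $\kappa$, where each round's data reflect the loss of the current model up to a factor $\Gamma$. For every $\alpha>0$, with $\Gamma=\mathrm{polylog}\,\kappa$, every learner that keeps $d^2/\mathrm{polylog}\,\kappa$ bits needs $\kappa^{1-\alpha}$ rounds. This holds with unlimited local computation and for $\kappa$ up to $\exp(d^{\Omega(1)})$. FedAvg needs $O(\Gamma\kappa)$ rounds and stores one model, while $\tilde O(d^2)$ bits bring the count down to $\tilde O(d)$. If the drift instead vanishes slowly, the optimal number of rounds with $d^{2-\delta}$ bits is $\kappa^{1/2\pm o(1)}$, for $\kappa=d^K$ and every fixed $K\ge1$. As a consequence, deterministic algorithms for convex feasibility need $\varepsilon^{-2+\alpha}$ separation queries until their memory is within polylogarithmic factors of $d^2$. The exponent in Blanchard's lower bound for that problem tends to zero as the memory approaches $d^2$.
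\end{abstract}

\section{Introduction}
In Federated Learning (FL), a server trains a model on data that stay with the clients. The standard method, FedAvg \cite{mcmahan}, carries nothing from one round to the next except the model. When clients come and go and their data change, everything else about a round is lost once it ends.

Guo, Lin and Tang \cite{guo} proposed CFL to limit this loss. A CFL method keeps an approximation of past objectives, built from curvature estimates, a core set or a generative model. Their convergence bounds improve as the \emph{information loss} of the approximation decreases, and they ask for approximations that lose less.

However, that analysis takes the information loss as given. The resource a designer controls is memory, and two extremes are understood. With memory for one model, gradient steps take a number of rounds proportional to the condition number $\kappa$. With memory for a $d\times d$ matrix, cutting-plane methods take about $d\log\kappa$ rounds. Practical summaries lie between the two. \emph{Can any summary of subquadratic size improve the exponent of $\kappa$?} This is the time-evolving form of the question of Woodworth and Srebro \cite{ws} on optimization with limited memory.

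We show that the answer is no. The contributions are as follows.
\begin{itemize}
\item Under polylogarithmic drift, no learner with $d^2/\mathrm{polylog}\,\kappa$ bits improves on FedAvg by a fixed power of $\kappa$ (Theorem~\ref{thm:large}). The learner may read each data set in full and summarize it in any way.
\item Under slowly vanishing drift, the optimal exponent with subquadratic memory is $1/2$, and nearly linear memory attains it (Theorems~\ref{thm:small} and~\ref{thm:upper}).
\item For deterministic convex feasibility, the query exponent $2$ of gradient descent is optimal at every memory size up to $d^2/\mathrm{polylog}(1/\varepsilon)$ (Corollary~\ref{cor:feas}).
\end{itemize}

\section{Related Work}
\subsection{Federated and Continual Learning}
The multi-round lower bounds of Arjevani and Shamir \cite{as} restrict the form of the local updates and take the dimension large. In our bounds the updates are arbitrary, and the number of rounds may be superpolynomial in the dimension. Evron et al.\ \cite{evron} analyze forgetting on least-squares tasks with a common solution, which is the task family we use. Chen, Papadimitriou and Peng \cite{cpp} prove memory lower bounds for continual PAC learning in terms of the number of tasks.

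\subsection{Optimization with Limited Memory}
For a fixed convex function with an exact oracle, Marsden et al.\ \cite{mssv} showed that optimal query complexity needs superlinear memory. Stronger trade-offs followed \cite{bzj,cp,mns}, with query bounds polynomial in $d$. Sharan, Sidford and Valiant \cite{ssv} conjectured that regression from i.i.d.\ samples needs either quadratic memory or a number of samples polynomial in $\kappa$.

The closest work is Blanchard's \cite{blanchard}, on finding a point in a set that contains a ball of radius $\varepsilon$. For deterministic algorithms with $d^{1+\delta}$ bits, he proves a lower bound whose exponent of $1/\varepsilon$ is essentially $2(1-\delta)/(1+\delta)$. This equals $2$ at linear memory, equals $2/3$ at memory $d^{3/2}$, and tends to $0$ at quadratic memory. For randomized algorithms and oblivious oracles he obtains the exponent $2(1-4\delta)$; that result is not subsumed by ours. Yu and Blanchard \cite{yb} study exponential trade-offs for feasibility at high accuracy. We do not attempt a detailed comparison with their bounds.

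\subsection{Techniques}
We take from \cite{blanchard} the hierarchy of random subspaces with nested periods, and from \cite{mssv} the principle that many nearly null vectors are expensive to produce. Two new ingredients give the sharp exponents. The first is a probe chosen from an exponentially large random pool. It is correlated with the current error, yet has a short index, so the learner cannot use the environment as storage. The second is an exact law for adaptive matrix--vector queries to a matrix $t$ ensemble \cite{dickey}. Its proof follows the Schur-complement method used for Wishart matrices in \cite{bhsw}.

Encoding an interaction by the few rounds in which a prediction fails is an idea from private and adaptive data analysis \cite{hr,dwork}. Our accelerated method uses recursive preconditioning \cite{av,st}; a related recursion appears in \cite{bsls}.

\section{Continual Federated Learning with Bounded Memory}
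Logarithms are to base $2$, $\norm{x}_A^2=x^\top Ax$, and $P_E$ is the orthogonal projection onto $E$.

\subsection{Formulation}
The global objective and the objective of round $t$ are
\[
f(w)=\tfrac12\norm{w-w^*}_H^2,\qquad f_t(w)=\tfrac12\norm{w-w^*}_{H_t}^2,\qquad w\in\R^d,
\]
where $\kappa^{-1}I\preceq H\preceq I$ and $\norm{w^*}\le1$. Both $H$ and $w^*$ are unknown. The function $f_t$ is the average loss of the stateless clients present in round $t$.

\begin{definition}[Learner]
An $M$-bit learner has states $\sigma_t\in\{0,1\}^M$, with $\sigma_0=0$. In round $t$ it publishes $w_t=\phi_t(\sigma_{t-1})$, receives the entire function $f_t$, and sets $\sigma_t=\psi_t(\sigma_{t-1},f_t)$. The measurable maps $\phi_t,\psi_t$ are arbitrary. They may depend on a random seed that is not charged to the memory.
\end{definition}

Regularization, core set and generative methods with any number of local steps are all of this form, provided that what they retain fits in $M$ bits.

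\subsection{Assumptions}
\begin{assumption}[Time drift of size $\Gamma\ge1$]\label{ass}
In every round, $0\preceq H_t\preceq H$ and $f_t(w_t)\ge f(w_t)/\Gamma$. Subject to this, $H_t$ may depend on $w_1,\dots,w_t$.
\end{assumption}

Thus each round shows a part of the global objective that accounts for a $1/\Gamma$ fraction of the current loss. Put $x=w_t-w^*$, $g=\nabla f_t(w_t)$ and $\beta=\sqrt{1-1/\Gamma}$. Then
\begin{equation}\label{eq:grad}
\ip{g}{x}\ge\frac{\norm{x}_H^2}{\Gamma},\qquad
\norm{g}^2\le\norm{g}_{H^{-1}}^2\le\ip{g}{x},\qquad
\norm{g-Hx}_{H^{-1}}\le\beta\norm{x}_H .
\end{equation}
The last two statements follow from $Z^2\preceq Z$ for $0\preceq Z\preceq I$, applied to $H^{-1/2}H_tH^{-1/2}$ and to $I$ minus this matrix. The third is a relative bound on the gradient drift as in \cite{guo}, but in the norm of $H^{-1}$ and without the zero-mean hypothesis.

We write $T^*(d,\kappa,\Gamma,M)$ for the least $T$ such that some $M$-bit learner achieves $\min_{t\le T}\norm{w_t-w^*}\le1/2$ with probability at least $1/2$, in every environment satisfying Assumption~\ref{ass}.

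\section{Theoretical Results}
Table~\ref{tab} summarizes the bounds. The proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Drift & Memory (bits) & Upper bound & Lower bound\\
\midrule
$\Gamma=\mathrm{polylog}\,\kappa$ & $\tilde O(d)$ to $d^2/\mathrm{polylog}\,\kappa$ & $O(\Gamma\kappa)$ & $\kappa^{1-\alpha}$\\
$\Gamma\to1$ slowly & $\tilde O(d)$ to $d^{2-\delta}$ & $\kappa^{1/2+o(1)}$ & $\kappa^{1/2-o(1)}$\\
any & $\tilde O(d^2)$ & $O(d\log(d\Gamma\kappa))$ & --\\
\bottomrule
\end{tabular}
\caption{Number of rounds, for $\kappa$ in the ranges given in the theorems. The notation $\tilde O$ hides powers of $\log(d\Gamma\kappa)$.}\label{tab}
\end{table}

\subsection{Lower Bounds for All CFL Methods}
\begin{theorem}[Polylogarithmic drift]\label{thm:large}
For every $\alpha\in(0,1)$ there is $C$ such that the following holds. If $\kappa\ge C$, $d\ge\log^C\kappa$, $\Gamma\ge\log^C\kappa$ and $M\le d^2/\log^C\kappa$, then
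\[
T^*(d,\kappa,\Gamma,M)\ge\kappa^{1-\alpha}.
\]
\end{theorem}

\begin{theorem}[Vanishing drift]\label{thm:small}
Fix $\delta\in(0,1)$ and let $d\to\infty$. If $M\le d^{2-\delta}$, $\Gamma\ge1+d^{-o(1)}$ and $d\le\kappa\le d^{\,o(\log d/\log\log d)}$, then
\[
T^*(d,\kappa,\Gamma,M)\ge\kappa^{1/2-o(1)}.
\]
\end{theorem}

\subsection{Matching Convergence Rates}
\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, the following learners reach distance $1/2$ from $w^*$, using only the gradients $\nabla f_t(w_t)$.
\begin{enumerate}
\item[(a)] FedAvg with one local step, in $O(\Gamma\kappa)$ rounds with $O(d\log(d\Gamma\kappa))$ bits.
\item[(b)] If $\Gamma\to1$ as $\kappa\to\infty$, a recursive momentum method, in $\kappa^{1/2+o(1)}$ rounds with $O(d\log^2(d\kappa))$ bits.
\item[(c)] A cutting-plane method, in $O(d\log(d\Gamma\kappa))$ rounds with $O(d^2\log(d\Gamma\kappa))$ bits.
\end{enumerate}
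\end{theorem}

Parts (a) and (c) are standard. As an illustration, take $\kappa=d^{100}$ and a slowly vanishing drift. A learner with $d^{1.99}$ bits needs $d^{50-o(1)}$ rounds, and nearly linear memory achieves the same exponent. A learner with $O(d^2\log d)$ bits needs only $O(d\log d)$ rounds.

\subsection{Discussion: Feasibility and Drifting Hessians}
In the feasibility problem, a convex set $Q$ in the unit ball contains a ball of radius $\varepsilon$. An oracle answers each query outside $Q$ with a separating direction, and the goal is to query a point of $Q$. As in \cite{blanchard}, the oracle may depend on the iteration.

\begin{corollary}\label{cor:feas}
For every $\alpha\in(0,1)$ there is $C$ such that, for $\varepsilon\le1/C$ and $d\ge\log^C(1/\varepsilon)$, every deterministic feasibility algorithm with at most $d^2/\log^C(1/\varepsilon)$ bits of memory needs $\varepsilon^{-2+\alpha}$ queries. The same holds for randomized algorithms if the oracle may depend on earlier queries.
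\end{corollary}

Our hard objectives $f_t$ have low rank. For learners that use only first-order information, they can be replaced by objectives that are close to $f$ everywhere.

\begin{corollary}\label{cor:full}
For learners that see only $f_t(w_t)$ and $\nabla f_t(w_t)$, Theorems~\ref{thm:large} and~\ref{thm:small} remain true when the two conditions of Assumption~\ref{ass} are replaced by $(1-\beta)H\preceq H_t\preceq(1+\beta)H$, with $\beta=\sqrt{1-1/\Gamma}$.
\end{corollary}

\begin{remark}
The hard drift reacts to the published models. For a deterministic learner it can therefore be written down in advance as a fixed sequence of data sets. We make no claim about randomized learners facing a sequence fixed in advance, about i.i.d.\ data, or about a single function with an exact oracle.
\end{remark}

\section{Conclusion and Future Work}
In both drift regimes studied here, a summary of subquadratic size gives the same worst-case exponent as a summary of nearly linear size. A polynomial gain from a small core set or a compressed Hessian must therefore rest on further structure, such as a decaying spectrum or independence across rounds.

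Three questions remain: the exponent for constant $\Gamma>1$, the extension of Theorem~\ref{thm:small} to larger $\kappa$, and the complexity of randomized learning under drift that is fixed in advance.

\appendix
\section{Techniques}
A \emph{frame} is a matrix with orthonormal columns.

\begin{lemma}[Rank extraction]\label{lem:rank}
Let $A\ge2$, let $v_1,\dots,v_r$ be orthonormal, and suppose that for all $i$
\[
\norm{y_i}^2\le A,\qquad \ip{v_i}{y_i}^2\ge\tfrac12,\qquad \sum_{l<i}\ip{v_l}{y_i}^2\le\frac1{256\log A}.
\]
Then $[y_1,\dots,y_r]$ has at least $r/(16\log A)$ singular values that are at least $1/4$.
\end{lemma}
\begin{proof}
It suffices to prove this for $K=(\ip{v_l}{y_i})_{l,i}$. Write $K=K_1+K_2$, where $K_1$ keeps the entries with $l\ge i$. Then $\det(K_1)^2\ge2^{-r}$ and $\norm{K_1}_F^2\le rA$. Let $u\ge1$ be the number of singular values of $K_1$ that are at least $1/2$. By AM--GM, $2^{-r}\le(rA/u)^u4^{-(r-u)}$. So $z=r/u$ satisfies
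\[
z\le\log(4A)+\log z\le\log(8A)+z/2,
\]
which gives $u\ge r/(8\log A)$. Since $\norm{K_2}_F^2\le r/(256\log A)$, at most $r/(16\log A)$ singular values of $K_2$ exceed $1/4$. Weyl's inequality completes the proof.
\end{proof}

\begin{lemma}[Pools]\label{lem:pool}
There is a constant $C_0$ with the following property. Let $m\ge16$ and $p/m\ge\log p$, and draw $2^{\lceil C_0p/m\rceil}$ independent uniform unit vectors in $\R^p$. With probability at least $1-2^{-p}$, for every $y$ one of them satisfies $\ip{z}{y}\ge\norm{y}/\sqrt m$.
\end{lemma}
\begin{proof}
For a unit vector $y$, the cap $\{\ip{z}{y}\ge2/\sqrt m\}$ has measure $\Omega(p^{-1/2})(1-4/m)^{p/2}\ge2^{-O(p/m)}$. For large $C_0$ it is missed by all the vectors with probability at most $e^{-p^2}$. Take a union bound over an $m^{-1/2}$-net of the sphere of size at most $(3\sqrt m)^p$.
\end{proof}

\begin{lemma}[Null frames of a random subspace]\label{lem:sub}
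Let $n\le d$ be even. Fix a subspace $F$ with $\dim F\le n/2$ and a $d\times s$ frame $Y$. If $E$ is uniform among the $n$-dimensional subspaces containing $F$, then
\[
\Pr\big[\tr(Y^\top P_EY)\le sn/(16d)\big]\le2^{-sn/16}.
\]
\end{lemma}
\begin{proof}
We can generate $E$ by adding independent Gaussian vectors to $F$. Hence $E$ contains a uniformly random orthonormal family $u_1,\dots,u_{n/2}$ of $\R^d$. Let $B_i$ be the compression of $YY^\top$ to the orthogonal complement of $u_1,\dots,u_{i-1}$. Then $0\preceq B_i\preceq I$ and $\tr B_i=s-\sum_{l<i}\norm{Y^\top u_l}^2$.

Write $u_i=g/\norm g$ with $g$ standard Gaussian in that complement. Jensen's inequality in $\norm g^2$ gives
\[
\E\big[e^{-d\norm{Y^\top u_i}^2/2}\mid u_1,\dots,u_{i-1}\big]\le\E\, e^{-g^\top B_ig/2}=\det(I+B_i)^{-1/2}\le2^{-\tr B_i/2}.
\]
So $\prod_i e^{-d\norm{Y^\top u_i}^2/2}\,2^{\tr B_i/2}$ has mean at most $1$. On the event in the statement, every $\tr B_i\ge s/2$, and the product is at least $e^{-sn/32}2^{sn/8}\ge2^{sn/16}$. Apply Markov's inequality.
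\end{proof}

\begin{lemma}[An exact law for adaptive queries]\label{lem:beta}
Let $q<n\le d$, $\nu>0$, $\Sigma\succ0$ and $\gamma=n+d+2\nu-1$. Let $G\in\R^{n\times d}$ have density proportional to $\det(\Sigma+G^\top G)^{-\gamma/2}$, and put $Z=G^\top G$. Let $V=[v_1,\dots,v_q]$ be a frame in which each $v_i$ is a function of $Zv_1,\dots,Zv_{i-1}$. Then
\[
\frac{\det(V^\top ZV)}{\det(V^\top(\Sigma+Z)V)}
\]
is distributed as a product of independent $\mathrm{Beta}\big(\frac{n-i}2,\nu+i\big)$ variables, $i=0,\dots,q-1$.
\end{lemma}
\begin{proof}
We use induction on $q$. Rotate coordinates, and $\Sigma$ with them, so that $v_1=e_1$. Multiplying $G$ on the left by an orthogonal matrix that depends only on its first column brings it to the form
$\left(\begin{smallmatrix}r&h^\top\\0&G'\end{smallmatrix}\right)$ with $r>0$.
With $u=(r,h)$ we have $Z=uu^\top+\mathrm{diag}(0,G'^\top G')$, and $Ze_1=ru$ determines $u$.

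Let $\Sigma'$ be the Schur complement of the $(1,1)$ entry in $\Sigma+uu^\top$. The density of $(r,h,G')$ is proportional to
\[
r^{n-1}(\Sigma_{11}+r^2)^{-\gamma/2}\det(\Sigma'+G'^\top G')^{-\gamma/2}.
\]
Given $u$, the matrix $G'$ thus has the law in the statement with parameters $(n-1,d-1,\nu+1,\Sigma')$. The later queries are queries to $G'^\top G'$. Taking Schur complements in both determinants shows that our ratio equals $r^2/(\Sigma_{11}+r^2)$ times the corresponding ratio for $G'$. By induction the second factor has the required law, independently of $u$.

It remains to find the law of $a=r^2/\Sigma_{11}$. Integrating out $G'$ gives a constant times $\det(\Sigma')^{(n-1-\gamma)/2}$. Also
\[
\det\Sigma'=\det\Sigma\cdot\frac{1+u^\top\Sigma^{-1}u}{\Sigma_{11}+r^2},\qquad u^\top\Sigma^{-1}u=a+\norm{h'}^2,
\]
where $h\mapsto h'$ is affine with Jacobian independent of $r$. So $(r,h')$ has density proportional to
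\[
r^{n-1}(1+a)^{-(n-1)/2}\big(1+a+\norm{h'}^2\big)^{-(\gamma-n+1)/2}.
\]
Integrating over $h'\in\R^{d-1}$ leaves $r^{n-1}(1+a)^{-n/2-\nu}$. Hence $a/(1+a)\sim\mathrm{Beta}(n/2,\nu)$.
\end{proof}

\begin{lemma}[Null frames from adaptive queries]\label{lem:query}
Take $\Sigma=I$ and an integer $1\le\nu\le n/2$ in Lemma~\ref{lem:beta}.
\begin{enumerate}
\item[(a)] $\norm Z\le B:=324\,dn/\nu^2$ with probability at least $1-e^{-d/2}-e^{-\nu^2/(72n)}$.
\item[(b)] Suppose an algorithm makes at most $q'$ adaptive products with $Z$ and outputs a $d\times s$ frame $Y$, where $q'+s\le\min\{\nu,\,sn/(32\nu)\}$. Then $\Pr[\tr(Y^\top ZY)\le s]\le2^{-sn/16}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $p=n+2\nu-1$, and let $W\in\R^{p\times n}$ and $N\in\R^{n\times d}$ be independent standard Gaussian matrices. Integrating against the Wishart density shows that $(W^\top W)^{-1/2}N$ has density proportional to $\det(I+GG^\top)^{-(p+d)/2}$, so it has the law of $G$.

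By \cite[Theorem II.13]{ds}, each of the bounds $\sigma_{\min}(W)\ge\sqrt p-\sqrt n-t$ and $\norm N\le\sqrt d+\sqrt n+t$ fails with probability at most $e^{-t^2/2}$. We have $\sqrt p-\sqrt n\ge\nu/(3\sqrt n)$. Take $t=\nu/(6\sqrt n)$ in the first bound and $t=\sqrt d$ in the second.

(b) Let the algorithm also query the columns of $Y$. Orthonormalize the queries and pad them to a frame $V$ with $q=q'+s$ columns. If $\tr(Y^\top ZY)\le s$, then the $s$ smallest eigenvalues of $V^\top ZV$ sum to at most $s$. Since $\lambda\mapsto\log\frac\lambda{1+\lambda}$ is negative, increasing and concave, the ratio in Lemma~\ref{lem:beta} is then at most $2^{-s}$.

For $\xi\sim\mathrm{Beta}(a,k)$ with $k$ an integer and $t\le a/2$, we have $\E\,\xi^{-t}=\prod_{l<k}\frac{a+l}{a-t+l}\le2^k$. Markov's inequality with $t=n/8$ bounds the probability by $2^{2\nu q-sn/8}\le2^{-sn/16}$.
\end{proof}

\section{Lower Bounds for CFL}\label{app:lower}
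Both theorems use the same environment. It has levels $0,\dots,J$, whose curvatures decrease by a factor $\rho$. We show that making the environment reveal something at level $j$ forces about $b$ times as many revelations at level $j-1$. This holds with $b\approx1/\rho$ in Theorem~\ref{thm:large} and with $b\approx1/\sqrt\rho$ in Theorem~\ref{thm:small}.

\subsection{The Environment}
The parameters are $\rho\le1/2$, a threshold $\theta>0$, and integer capacities $1\le k_j\le d$. Put
\[
\ell=\log\kappa,\qquad J=\Big\lfloor\frac{\log(\kappa/2)}{\log(1/\rho)}\Big\rfloor\le\ell,\qquad n=2\Big\lfloor\frac d{4\ell}\Big\rfloor .
\]
In both applications $\ell\le\sqrt d$ and $d$ is large, so $n\ge d/(4\ell)$ and $Jn\le d/2$.

Let $X_0,\dots,X_{J-1}$ be independent random positive semidefinite matrices of rank $n$, specified below, and let $X_J=I$. Draw $w^*$ independently and uniformly from the unit sphere. Set $H=\frac12\sum_j\rho^jX_j$. If all $X_j\preceq I$, then $\kappa^{-1}I\preceq H\preceq I$.

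Level $j$ keeps a list of at most $k_j$ \emph{labels}, initially empty. The list defines a \emph{sketch} $0\preceq\hat X_j\preceq X_j$. The sketch is zero for the empty list and increases when a label is appended. Write $\hat H=\sum_j\rho^j\hat X_j$. In round $t$ the environment forms a vector $x$ from $w_t$ and $w^*$, and proceeds as follows.
\begin{enumerate}
\item For $j=0,\dots,J$ in this order, it tests, with the current sketches, whether
\begin{equation}\label{eq:test}
\rho^j\,x^\top(X_j-\hat X_j)x>\theta\,x^\top\hat Hx .
\end{equation}
If so, it appends one label to list $j$. We call this an \emph{update} at level $j$.
\item It presents $f_t$ with $H_t=\hat H/2$.
\item For each $j$ whose list has $k_j$ labels, it empties the lists $0,\dots,j$.
\end{enumerate}

\paragraph{Construction I (parameter $m$).}
Let $x=w_t-w^*$ and $X_j=P_{E_j}$, where $E_j$ is a uniform $n$-dimensional subspace for $j<J$ and $E_J=\R^d$. Each $E_j$ carries its own pool of unit vectors, drawn as in Lemma~\ref{lem:pool}. A label is an index into this pool, and $\hat X_j$ is the projection onto the span of the listed vectors. An update appends the first pool vector $z$ with $\ip zx\ge\norm{P_{E_j}x}/\sqrt m$, or the first pool vector if there is none. Put $A=2m$ and $\theta=256\,m\log A$. The instance is \emph{good} if all pools have the property in Lemma~\ref{lem:pool}.

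\paragraph{Construction II (parameters $\nu$ and $\theta\le1$).}
For $j<J$ let $X_j$ be a copy of $Z/B$ from Lemma~\ref{lem:query}. Round the unit vector $(w_t,1)/\norm{(w_t,1)}\in\R^{d+1}$ to a grid point $(\tilde w,\tilde\tau)$ within distance $\sqrt{\theta/\kappa}/10$, and let $x=\tilde w-\tilde\tau w^*$. An update appends this grid point, a label of $O(d\log(d\kappa/\theta))$ bits. If the columns of $S$ are the vectors $x$ of the listed labels, then
\[
\hat X_j=X_jS(S^\top X_jS)^+S^\top X_j=X_j^{1/2}P_{\mathrm{range}(X_j^{1/2}S)}X_j^{1/2}.
\]
This sketch is determined by $S$ and $X_jS$. Put $A=1+1/\theta$. The instance is \emph{good} if all $X_j\preceq I$.

\begin{lemma}[Size of the drift]\label{lem:valid}
On a good instance $0\preceq H_t\preceq H$. If $\norm{w_t-w^*}>1/2$, then $f_t(w_t)\ge f(w_t)/(1+(J+1)\theta)$ in Construction I, and $f_t(w_t)\ge(1-9(J+1)\theta)f(w_t)$ in Construction II.
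\end{lemma}
\begin{proof}
After an update at level $j$, the test \eqref{eq:test} is false. In Construction I this is because $x^\top\hat X_jx\ge x^\top X_jx/m$ and $\theta\ge m$. In Construction II the left side becomes zero. Sketches only increase during step 1, so all tests are false when it ends. Summing over $j$,
\[
x^\top(H-H_t)x\le(J+1)\theta\,x^\top H_tx .
\]
This proves the claim for Construction I.

In Construction II, let $x'=(w_t-w^*)/\norm{(w_t,1)}$. Then $\norm{x'}\ge1/5$, so $\norm{x-x'}\le\sqrt{\theta/\kappa}/5\le\sqrt\theta\norm{x'}_H$. The triangle inequality gives $\norm{x'}_{H-H_t}\le3\sqrt{(J+1)\theta}\,\norm{x'}_H$.
\end{proof}

From the first round with $\norm{w_t-w^*}\le1/2$ onward, the actual environment presents $f_t=f$. This does not change the time of first success, so we analyze steps 1--3 without this switch. We fix the learner's seed and a horizon $T\le\kappa$.

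\subsection{Progress in One Period}
The emptyings of list $j$ divide the rounds $1,\dots,T$ into \emph{$j$-periods}. Lists $0,\dots,j$ are empty at the start of each $j$-period. A $j$-period is \emph{regular} if it starts in round $1$ or contains $k_j$ updates at level $j$.

\begin{lemma}\label{lem:frame}
On a good instance, consider a $j$-period, $j\ge1$, with $r\ge1$ updates at level $j$, and let $s=\lceil r/(16\log A)\rceil$. The vectors $x$ of these updates, together with the data of level $j$, determine a $d\times s$ frame $Y$ with
\begin{equation}\label{eq:null}
\tr(Y^\top X_{j-1}Y)\le256\,\rho A(\log A)\,s .
\end{equation}
\end{lemma}
\begin{proof}
Let $e=x^\top(X_j-\hat X_j)x$ just before one of the updates. At that moment \eqref{eq:test} is true at level $j$ and false at level $j-1$. Therefore
\begin{equation}\label{eq:upd}
x^\top\hat X_jx\le e/\theta,\qquad
x^\top X_{j-1}x\le\rho^{1-j}(1+\theta)\,x^\top\hat Hx\le\rho(1+1/\theta)\,e .
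\end{equation}
Rescale $x$ so that $e=m$ in Construction I and $e=1$ in Construction II. Call the rescaled vectors $x_1,\dots,x_r$, and let $y_i=X_j^{1/2}x_i$. By \eqref{eq:upd}, $\norm{y_i}^2\le A$ and $x_i^\top X_{j-1}x_i\le\rho A$.

In Construction I, let $v_1,\dots,v_r$ be the Gram--Schmidt basis of the appended pool vectors. Before update $i$, \eqref{eq:upd} gives $\sum_{l<i}\ip{v_l}{y_i}^2\le m/\theta=1/(256\log A)$. After it, $\sum_{l\le i}\ip{v_l}{y_i}^2\ge\norm{y_i}^2/m\ge1$. In particular each new pool vector lies outside the span of the earlier ones, and Lemma~\ref{lem:rank} applies.

In Construction II, let $v_1,\dots,v_r$ be the Gram--Schmidt basis of $y_1,\dots,y_r$. Then $\ip{v_i}{y_i}^2=e=1$, and $\ip{v_l}{y_i}=0$ for $l>i$. So Lemma~\ref{lem:rank} applies with the order reversed.

Since $X_j\preceq I$, the matrix $[x_1,\dots,x_r]$ has $s$ singular values that are at least $1/4$. Let $Y$ consist of its top $s$ left singular vectors. Then $YY^\top\preceq16\sum_ix_ix_i^\top$. Hence $\tr(Y^\top X_{j-1}Y)\le16r\rho A$, which implies \eqref{eq:null}.
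\end{proof}

Fix a number $2\le b\le1/\rho$. Call a regular $j$-period with $j\ge1$ and $r\ge1$ updates at level $j$ \emph{cheap} if it has fewer than $br$ updates at level $j-1$. Its \emph{record}, of type $(j,r)$, consists of:
\begin{itemize}
\item its first and last rounds, and the rounds of its updates at level $j-1$;
\item in Construction I, the labels of those updates;
\item if it does not start in round $1$ (so that $r=k_j$), the learner's state and the lists $j+1,\dots,J$ at its start.
\end{itemize}

Given any syntactically valid record, we can \emph{replay} the period. The replay knows $w^*$ and the matrices and pools of all levels other than $j-1$. It runs the learner and the environment from the recorded start, and reads the outcomes of the tests at level $j-1$ from the record.

Apart from those tests, level $j-1$ enters the process only through its sketch. So in Construction I the replay needs only the fewer than $br$ pool vectors of level $j-1$ named in the record. In Construction II it needs only fewer than $br$ adaptive products with $X_{j-1}$. The replay outputs the frame $Y$ defined in the proof of Lemma~\ref{lem:frame}, or a fixed $d\times s$ frame if that is undefined. On the true record of a cheap period, it reproduces that period exactly.

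\subsection{Counting Rounds}
\begin{proposition}\label{prop:main}
Suppose that the instance is good with probability at least $0.9$, and that the bounds of Lemma~\ref{lem:valid} imply Assumption~\ref{ass}. Suppose also that for all $1\le j\le J$ and $1\le r\le k_j$, with $s=\lceil r/(16\log A)\rceil$:
\begin{enumerate}
\item[(i)] $bk_j\ge k_{j-1}$;
\item[(ii)] there are at most $2^{sn/32}$ records of type $(j,r)$;
\item[(iii)] for each fixed record of type $(j,r)$, the output of the replay satisfies \eqref{eq:null} with probability at most $2^{-sn/16}$.
\end{enumerate}
Then $T^*\ge(b/2)^J$, provided $d$ is large enough.
\end{proposition}
\begin{proof}
Let $T<(b/2)^J$. By Lemma~\ref{lem:frame} and a union bound over records, the probability that the instance is good and some period is cheap is at most $Jd\,2^{-n/32}\le0.1$. Assume that the instance is good and no period is cheap.

\emph{Level $J$ is never updated.} Let $U_j$ count the updates at level $j$ that lie in regular $j$-periods. Take a regular $j$-period with $r\ge1$ updates at level $j$ and $u\ge br$ updates at level $j-1$. It is a union of consecutive $(j-1)$-periods, each of which, except possibly the last, has $k_{j-1}$ updates at level $j-1$. If $u\ge k_{j-1}$, at least $u/2$ of these updates lie in regular $(j-1)$-periods. If $u<k_{j-1}$, then $r<k_j$ by (i). In that case the period starts in round $1$, so it is itself a regular $(j-1)$-period.

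Thus $U_{j-1}\ge(b/2)U_j$. Each level is updated at most once per round, so $T\ge U_0\ge(b/2)^JU_J$ and $U_J=0$. The first update at level $J$ would lie in the first $J$-period, which is regular. So there is no such update.

\emph{The learner stays far from $w^*$.} The run therefore coincides with the process in which level $J$ is deleted. Let $K$ be the common kernel of $X_0,\dots,X_{J-1}$, so that $\dim K\ge d/2$. In both constructions, that process depends on $w^*$ only through $P_{K^\perp}w^*$.

Condition on this projection and on the matrices and pools. Then $P_Kw^*$ is uniform on a sphere in $K$, whose radius is at least $2/3$ except with probability $e^{-\Omega(d)}$. A ball of radius $1/2$ meets such a sphere in a cap of angular radius at most $\arcsin(3/4)$, which has measure $e^{-\Omega(d)}$. So some $w_t$ of that process is within $1/2$ of $w^*$ with probability at most $(T+1)e^{-\Omega(d)}\le0.1$, because $\log T\le\sqrt d$.

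Altogether, the instance is good and the learner succeeds with probability at most $0.2$. This holds for every seed. By averaging, there is a good instance on which the success probability is at most $0.2/0.9<1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}
Use Construction I with
\[
m=\ell^{4/\alpha},\qquad \rho=\frac1{m\ell^2},\qquad b=\frac{2m}\ell,\qquad k_j=k=\lfloor n/m\rfloor .
\]
Take $C\ge8/\alpha+6$. Asymptotic notation refers to $\ell\to\infty$ with $\alpha$ fixed, and we enlarge $C$ so that $\kappa\ge C$ makes $\ell$ large enough. Note that $\log A=O(\log\ell)$ and $n/m\ge\sqrt d\ge\ell+\log d$.

By Lemma~\ref{lem:pool} the instance is good with probability $1-o(1)$. The drift is admissible because $1+(J+1)\theta\le\ell^2m\le\Gamma$. Condition (i) is immediate.

For (ii), the available number of bits is $sn/32=\Omega(rn/\log\ell)$. A round costs $O(\ell)$ bits. A label costs $O(n/m)$ bits at levels below $J$ and $O(d/m)$ bits at level $J$. So the first two items of a record cost $O(brn/m)=O(rn/\ell)$ bits. The third item is present only if $r=k$, and costs
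\[
M+O(kd/m)=O(kn/\ell)
\]
bits, using $kn\ge d^2/(32\ell^2m)$. Both costs are $o(rn/\log\ell)$.

For (iii), fix a record and condition on everything its replay uses. This fixes $Y$. It leaves $E_{j-1}$ uniform among the subspaces that contain the named pool vectors, of which there are fewer than $bk\le n/2$. Since
\[
256\rho A\log A=\frac{512\log A}{\ell^2}\le\frac n{16d},
\]
Lemma~\ref{lem:sub} gives (iii).

Finally, $b/2=\ell^{4/\alpha-1}\ge\rho^{-(1-3\alpha/4)}$ and $\rho^{-J}\ge\rho\kappa/2$. Proposition~\ref{prop:main} gives
\[
T^*\ge(\rho\kappa/2)^{1-3\alpha/4}\ge\kappa^{1-\alpha}.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:small}}
Fix a constant $0<a\le\delta/4$ and let $m=d^a$. Use Construction II with
\[
\theta=\frac{1-1/\Gamma}{18\ell},\qquad \nu=\lceil n/m\rceil,\qquad \rho=\frac1{256\,AB\log A},\qquad b=\frac m{\log^2d},
\]
and $k_j=\lceil d^{1-3\delta/4}\rceil\,\lceil\log^6d\rceil^{J-j}$.

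For large $d$ we have $\ell\le\log^2d$, $A=d^{o(1)}$, $B=m^{2+o(1)}$ and $1/\rho=m^{2+o(1)}$. Hence $J=o(\log d/\log\log d)$, and every $k_j$ equals $d^{1-3\delta/4+o(1)}$. The instance is good with probability $1-o(1)$ by Lemma~\ref{lem:query}(a). The drift is admissible because $9(J+1)\theta\le1-1/\Gamma$. Condition (i) holds because $b\ge\lceil\log^6d\rceil$.

For (ii), the available number of bits is $\Omega(rd/\log^3d)$. The rounds in a record cost $O(br\ell)=O(rm)$ bits. If $r=k_j$, the state costs $M\le k_jd^{1-\delta/4}$ bits. The deeper lists hold $O(k_j/\log^6d)$ labels of $O(d\log^2d)$ bits each. All these costs are $o(rd/\log^3d)$.

For (iii), inequality \eqref{eq:null} says that $\tr(Y^\top ZY)\le s$, where $Z=BX_{j-1}$. The replay makes fewer than $br$ products with $Z$. We have $br+s=o(sm)$, which is at most $sn/(32\nu)$. Also $br+s\le mk_0=o(\nu)$, since $2a<3\delta/4$. So Lemma~\ref{lem:query}(b) gives (iii).

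Proposition~\ref{prop:main} now yields
\[
T^*\ge(b/2)^J\ge(\rho\kappa/2)^{1/2-o(1)}\ge\kappa^{1/2-a-o(1)},
\]
where the last step uses $\kappa\ge d$. Since $a$ can be arbitrarily small, the theorem follows.\qed

\subsection{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:feas}]
If $x=w_t-w^*$ has norm greater than $1/2$, then \eqref{eq:grad} gives
\begin{equation}\label{eq:margin}
\frac{\ip gx}{\norm g}\ge\sqrt{\ip gx}>\frac1{2\sqrt{\Gamma\kappa}} .
\end{equation}
Let $Q$ be the ball of radius $\varepsilon=1/(4\sqrt{\Gamma\kappa})$ around $w^*/2$. Turn a feasibility algorithm into a learner by publishing $w_t=2y_t$ for each query $y_t$ and answering with $g/\norm g$. By \eqref{eq:margin}, these are valid separating directions until the learner succeeds. A query in $Q$ is a success.

Apply Theorem~\ref{thm:large} with $\alpha/4$ in place of $\alpha$ and with $\Gamma$ the corresponding power of $\log\kappa$. Then $\kappa=\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon)$, and $\kappa^{1-\alpha/4}\ge\varepsilon^{-2+\alpha}$ for small $\varepsilon$. For a deterministic algorithm the answers can be fixed in advance as a function of the iteration.
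\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
For $x\ne0$, replace $H_t$ by the BFGS update
\[
H_t'=H-\frac{Hxx^\top H}{x^\top Hx}+\frac{gg^\top}{\ip gx}.
\]
Since $H_t'x=g$, the value and gradient at $w_t$ are unchanged. Use coordinates in which $H=I$, and scale so that $\norm x=1$. Then $H_t'$ is the identity on the orthogonal complement of a plane containing $x$ and $g$. On that plane its determinant is $\ip gx\ge1-\beta^2$, and its trace is $1+\norm g^2/\ip gx\le2$ by \eqref{eq:grad}. So its eigenvalues lie in $[1-\beta,1+\beta]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\paragraph{Parts (a) and (c).}
By \eqref{eq:grad}, the step $w\leftarrow w-g$ satisfies $\norm{x-g}^2\le(1-\frac1{\Gamma\kappa})\norm x^2$. Rounding each iterate to within $1/(8\Gamma\kappa)$ adds at most $1/4$ to the final distance. This proves (a).

By \eqref{eq:margin}, until success the gradients separate $w_t$ from the ball of radius $1/(2\sqrt{\Gamma\kappa})$ around $w^*$. For $\varepsilon\le1/\sqrt d$, Vaidya's method solves the feasibility problem with $O(d\log\frac1\varepsilon)$ queries and $O(d^2\log\frac1\varepsilon)$ bits \cite{bzj2}. This proves (c).

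\paragraph{Part (b).}
Increasing $\beta$ if necessary, assume that $\beta\to0$ and $\beta\ge1/\log\kappa$. Put $\eta=\beta^{1/6}$ and $A_j=H+\eta^jI$. To multiply a vector $v\neq0$ by $H$, publish $w=Rv$ with $R\norm v\ge2\sqrt\kappa/\beta$ and return $g/R$. By \eqref{eq:grad}, one round thus yields $A_jv$ with an error whose $A_j^{-1}$-norm is at most $2\beta\norm v_{A_j}$.

We build routines $\mathcal S_j$ that, given $y$, approximate $z^*=A_j^{-1}y$ with relative error $\eta^5$ in the $A_j$-norm. For $j=-5$, return $\eta^5y$. For $j>-5$, start from $z_0=z_{-1}=0$, put $\omega=1-\sqrt\eta$, and iterate
\[
z_{i+1}=z_i+\mathcal S_{j-1}(y-A_jz_i)+\omega^2(z_i-z_{i-1}),
\]
using approximate products. Work in the $A_{j-1}$-norm. The errors $e_i=z_i-z^*$ satisfy
\[
e_{i+1}=\big((1+\omega^2)I-A_{j-1}^{-1}A_j\big)e_i-\omega^2e_{i-1}+\zeta_i,\qquad
\norm{\zeta_i}\le2\eta^5(\norm{e_i}+\norm{z^*}).
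\]
The operator $A_{j-1}^{-1}A_j$ is self-adjoint with spectrum in $[\eta,1]$. Hence all characteristic roots of this recurrence have modulus $\omega$, and its fundamental solution has norm at most $(i+1)\omega^i$. Therefore
\[
\norm{e_i}\le(2i+1)\omega^i\norm{z^*}+\eta^{-1}\max_{l<i}\norm{\zeta_l}.
\]
By induction $\norm{e_i}=O(\eta^{-1/2})\norm{z^*}$ for all $i$. After $O(\eta^{-1/2}\log\frac1\eta)$ steps the error is thus $O(\eta^{7/2})\norm{z^*}$, which is a relative error $O(\eta^3)$ in the $A_j$-norm. Repeat the iteration once on the residual and add the two results. The relative error becomes $O(\eta^6+\beta)\le\eta^5$, which defines $\mathcal S_j$.

For $j=\lceil\log\kappa/\log(1/\eta)\rceil+1$ we have $H\preceq A_j\preceq(1+\eta)H$. The step $w\leftarrow w-\mathcal S_j(g)$ then at least halves $\norm{w-w^*}_H$, so $O(\log\kappa)$ such steps suffice. The total number of rounds is
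\[
O(\log\kappa)\cdot O\big(\eta^{-1/2}\log(1/\eta)\big)^{j+5}=\kappa^{1/2+o(1)}.
\]
The recursion has depth $O(\log\kappa)$ and keeps $O(1)$ vectors per level. Each call normalizes its input and works to precision $(d\kappa)^{-O(1)}$, and the rounding errors are absorbed in the terms above. The memory is $O(d\log^2(d\kappa))$ bits.\qed

\end{document}
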